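# On the Limits of Propagating Risk-Averse Safe Sets Backward in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax and probabilistic safe sets can be computed backward in time, each stage from the next. Chapman, Fauß, and Smith define risk-averse safe sets through the Conditional Value-at-Risk (CVaR) of a maximum cost, and compute them by dynamic programming on an augmented state space. We determine how much accuracy is lost if each stage passes back only the safe sets themselves, for all risk levels and thresholds. We consider finite Markov decision processes with nonnegative costs and horizon $N$. Every stagewise condition on the safe sets that is valid for all such processes has spurious solutions, and we find the worst-case error of the strongest condition in both directions. At every risk level, its solutions underestimate the optimal CVaR by a worst-case factor of $\ln N+\ln\ln N+O(1)$. Over all risk levels, they overestimate it by a worst-case factor of $\Theta(N^{1/(2e)}e^{N/e})$, which we compute exactly for terminal costs. In an example with twenty stages and costs in $[0,1]$, the optimal CVaR is below $0.03$, yet no stagewise-valid propagation of inner approximations can certify the bound $0.98$.

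**Index Terms.** Conditional Value-at-Risk, Safety analysis, Markov decision processes, Lower bounds.

## I. Introduction

Let $J_t(x,\alpha)$ be the least CVaR, at level $\alpha\in(0,1]$, of the largest cost that a control system incurs from time $t$ onward, starting from $x$. The *risk-averse safe sets* at time $t$ are
$$\mathcal S_{t,\alpha}^r:=\{x: J_t(x,\alpha)\le r\}.$$
Chapman, Fauß, and Smith [1] characterize these sets at time zero through a family of dynamic programs. Their value functions depend on the state, a running maximum, and a dual parameter. They remark that a recursion on the original state space does not suffice, and they identify the augmentation as a limit on tractability.

We ask how far this characterization can be reduced. The running maximum and the dual parameter can be merged at no loss (Lemma 1). The natural next step is to discard the auxiliary value function and compute the sets at time $t$ from all the sets at time $t+1$. We show that this step is impossible and determine its price.

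### A. Relevance of Recursions on Safe Sets

Minimax safe sets obey such a recursion [2]. So do probabilistic safe sets, when all probability levels are retained [3]. This property makes safety analysis modular, since a safe set can stand in for everything that happens later. It also permits conservative computation, since an inner approximation at one stage yields an inner approximation at the preceding stage.

### B. Relevance of the Maximum Cost

Consider two systems with horizon two. At time one, the first offers a choice between a sure cost of $2$ and a cost of $10$ with probability $1/10$ (and $0$ otherwise). The second tosses a fair coin between the costs $0$ and $2$. Both have $J_1(x,\alpha)=\min\{2,1/\alpha\}$, so all their safe sets at time one agree.

Now let both systems incur the cost $1$ at time zero. The optimal expected maximum is $1.9$ in the first and $1.5$ in the second. The earlier cost exposes information that no safe set records. Our subject is how this loss accumulates over many stages.

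### C. Related Literature

The method of [1] builds on the state augmentation of Bäuerle and Ott [4]. For cumulative costs, Chow et al. [5] proposed a recursion over risk levels, based on a decomposition due to Pflug and Pichler [6]. Chapman et al. [7] applied it to a cumulative surrogate for the maximum cost and conjectured its exactness.

The closest earlier work is that of Hau et al. [8], who showed by counterexample that the recursion of [5] is not exact. Godbout and Durand [9] analyze the cause, and Ding and Feinberg [10] study the associated risk-augmented problem. These works concern one particular recursion and cumulative costs. Iancu et al. [11] give tight factors for a different question, the approximation of a static risk measure by a nested one. We are not aware of earlier bounds that apply to every valid recursion on CVaR safe sets.

We use several known ideas. Lemma 1 is an elementary variant of the running-maximum Bellman equations in [1] and [12]. Lemma 2 rests on the conjugacy between CVaR and expected excess [13]. Studying the strongest sound rule on a restricted description is standard in abstract interpretation [14]. The comparison function in Lemma 4 resembles those used for Doob's $L\log L$ inequality [15].

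*Contributions.* For finite systems with nonnegative costs, we study the sequences of sets that satisfy every valid stagewise recursion.

1. Their worst-case underestimation factor is $\ln N+\ln\ln N+O(1)$, uniformly in $\alpha$ (Theorem 1). This is also the worst-case factor of the best scheme that propagates outer approximations.
2. Their worst-case overestimation factor, over all $\alpha$, is $\Theta(N^{1/(2e)}e^{N/e})$. We find it exactly when only a terminal cost is incurred (Theorem 2). Every stagewise-valid scheme that propagates inner approximations loses at least this much.

*Notation.* We write $y^+:=\max\{y,0\}$. The greatest convex minorant of a function $v$ on $[0,\infty)$ is $\operatorname{conv}v$. For a function of $(x,s)$, it is taken in $s$. We write $P_k(L):=\sum_{i\ge k}e^{-L}L^i/i!$, which is the distribution function of a sum of $k$ independent standard exponential variables.

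## II. Control System Model

A *system* with horizon $N\ge1$ has state sets $S_0,\dots,S_N$, nonempty control sets $C_t(x)$, transition probabilities $q_t(x'|x,u)$, stage costs $c_t(x,u)$, and a terminal cost $c_N(x)$. The *stage-$t$ data* are $(S_t,S_{t+1},C_t,q_t,c_t)$. We write $E_{x,u}$ for expectation over $X'\sim q_t(\cdot|x,u)$. A *sink* is a state from which all remaining costs are zero.

**Assumption 1.** All state and control sets are finite, and all costs are nonnegative.

This assumption holds throughout. After controls are duplicated and the state sets are merged, such a system is an instance of the model in [1]. Our lower bounds therefore apply to that model. A cost of zero represents the absence of a violation, as in the stormwater example of [1]. Our ratios are unchanged when all costs are multiplied by a positive constant.

Policies may be randomized and history-dependent. Starting from $X_t=x$, define
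$$Y_t:=\max\{c_t(X_t,U_t),\dots,c_{N-1}(X_{N-1},U_{N-1}),c_N(X_N)\},$$
$$J_t(x,\alpha):=\inf_\pi\,\inf_{s\in\mathbb R}\Big(s+\tfrac1\alpha E^\pi(Y_t-s)^+\Big).$$

## III. Risk-Averse Safety Analysis by Recursions on Sets

### A. A Single Dynamic Program

For $s\ge0$, let $V_t(x,s):=\inf_\pi E^\pi(Y_t-s)^+$. Define the monotone operator
$$(T_tV)(x,s):=\min_{u\in C_t(x)}\Big[(c_t(x,u)-s)^++E_{x,u}V\big(X',\max\{c_t(x,u),s\}\big)\Big].$$

**Lemma 1 (One augmented coordinate).** We have $V_N(x,s)=(c_N(x)-s)^+$ and $V_t=T_tV_{t+1}$ for $t<N$.

*Proof.* Use the identity $(\max\{c,y\}-s)^+=(c-s)^++(y-\max\{c,s\})^+$. Condition on the first control and the next state, and optimize each continuation separately. ∎

By the same identity, the value functions in [1, Th. 2] are $J_t^s(x,z)=(z-s)^++V_t(x,\max\{z,s\})$ for $s,z\ge0$. Thus one dynamic program contains the whole family.

### B. What the Safe Sets Record

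Let $\mathcal V$ be the class of nonincreasing, 1-Lipschitz functions on $[0,\infty)$ that have finitely many linear pieces and vanish for large arguments. Both $T_t$ and $\operatorname{conv}$ preserve this class. In particular, $V_t(x,\cdot)\in\mathcal V$, and $s+V_t(x,s)$ is nondecreasing in $s$. For $v\in\mathcal V$, put
$$\rho_\alpha(v):=\min_{s\ge0}\big(s+v(s)/\alpha\big).$$

**Lemma 2 (Convex envelopes).** We have $J_t(x,\alpha)=\rho_\alpha(V_t(x,\cdot))$. For $v\in\mathcal V$,
$$\rho_\alpha(v)=\rho_\alpha(\operatorname{conv}v),\qquad(\operatorname{conv}v)(s)=\sup_{\alpha\in(0,1]}\alpha\big(\rho_\alpha(v)-s\big)^+.\tag{1}$$
Every convex $g\in\mathcal V$ has the form $g(s)=E(\xi-s)^+$, where $\xi\ge0$ takes finitely many values.

*Proof.* Exchange the infima defining $J_t$. Negative $s$ can be ignored because $Y_t\ge0$ and $\alpha\le1$.

Next, $\rho_\alpha(v)\ge r$ if and only if $\alpha(r-s)$ is a minorant of $v$. The function $\operatorname{conv}v$ has the same affine minorants as $v$. It is the maximum of zero and finitely many such minorants with slopes in $[-1,0)$. This proves (1).

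Finally, define $\xi$ by $P(\xi>s)=-g'(s+)$. ∎

The family of all safe sets at time $t$ therefore carries exactly the information in $\operatorname{conv}V_t$. We call a function $G_t$ a *table* if $G_t(x,\cdot)$ is a convex member of $\mathcal V$ for each $x\in S_t$. It represents the sets $\{x:\rho_\alpha(G_t(x,\cdot))\le r\}$. The *true table* is $\operatorname{conv}V_t$.

### C. Valid Recursions

**Definition 1 (Recursion).** A *recursion* is any condition on $N$, $t$, the stage-$t$ data, and two tables at times $t$ and $t+1$. It is *valid* if the true tables of every system satisfy it at every $t<N$. A *solution* for a given system is a sequence of tables $G=(G_0,\dots,G_N)$ that satisfies the condition at every $t<N$ and has $G_N=V_N$.

The condition may be an equation, an inclusion, or any other relation. It may couple all states, risk levels, and thresholds.

**Definition 2 (Local consistency).** A sequence $G$ with $G_N=V_N$ is *locally consistent* with a system if every $t<N$ has a *witness*. A witness is a system with the same horizon and the same stage-$t$ data, whose value functions $V'$ satisfy
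$$\operatorname{conv}V'_t=G_t,\qquad\operatorname{conv}V'_{t+1}=G_{t+1}.$$
The *value* of $G$ is $J^G(x,\alpha):=\rho_\alpha(G_0(x,\cdot))$.

A locally consistent sequence solves every valid recursion, because its witnesses do. Conversely, the existence of a witness is itself a valid recursion. Hence the locally consistent sequences are the solutions of the strongest valid recursion.

**Remark 1 (Approximation schemes).** Consider a scheme that starts from the true sets at time $N$. It computes sets at time $t$ from the stage-$t$ data and its own sets at time $t+1$. Call it *inner* if, in every system, inputs contained in the true sets at time $t+1$ give outputs contained in the true sets at time $t$.

Apply this property to the witnesses, backward in time. It follows that the output of an inner scheme is contained in the sets of every locally consistent sequence. Likewise, the output of an *outer* scheme, defined with the inclusions reversed, contains those sets. Both conclusions persist if a scheme propagates inner and outer approximations together.

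We measure the error by
$$\kappa_N^-(\alpha):=\sup\frac{J_0(x,\alpha)}{J^G(x,\alpha)},\qquad\kappa_N^+:=\sup_{\alpha\in(0,1]}\,\sup\frac{J^G(x,\alpha)}{J_0(x,\alpha)}.$$
The unlabeled suprema range over systems with horizon $N$, initial states, and locally consistent sequences. We set $0/0:=1$.

## IV. Characterization of the Worst-Case Error

### A. Underestimation

Define $F_N:=V_N$ and $F_t:=\operatorname{conv}(T_tF_{t+1})$. By (1), this is a recursion over risk levels. It is a counterpart, for a maximum cost, of the recursion in [5].

**Lemma 3 (Least solution).** The sequence $F$ is locally consistent, and $F\le G$ for every locally consistent $G$. In particular, $F\le V$.

*Proof.* The system itself is a witness for $t=N-1$. For $t<N-1$, replace the continuation from each $x'\in S_{t+1}$ by a lottery over terminal costs with expected excess $F_{t+1}(x',\cdot)$. Such a lottery exists by Lemma 2. The resulting witness has $V'_{t+1}=F_{t+1}$ and $V'_t=T_tF_{t+1}$.

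If $G$ is locally consistent, then
$$G_t=\operatorname{conv}(T_tV'_{t+1})\ge\operatorname{conv}(T_tG_{t+1}).$$
Induction gives $G\ge F$. Taking $G=\operatorname{conv}V$ gives the last assertion. ∎

By monotonicity and Remark 1, the recursion for $F$ is the best outer scheme. To bound its error, set
$$W_t(x,y):=y+V_t(x,y),\qquad\Delta(\tau,y,z):=\tau-y-z\ln(\tau/y)\quad(\tau\ge y>0,\ z\ge0),$$
$$\mu_0:=1,\qquad\mu_{k+1}:=\mu_k/(1-e^{-\mu_k}).$$
The function $\Delta$ is affine in $z$ and convex in $\tau$. When $z\le y$, it is nonnegative and nondecreasing in $\tau$.

**Lemma 4 (Comparison).** For all $t$, $x$, $y>0$, and $z\ge0$,
$$\Delta(W_t(x,y),y,z)\le\mu_{N-t}F_t(x,z).\tag{2}$$

*Proof.* We start with a reduction. Fix $t$ and $x$, write $W=W_t(x,\cdot)$, and let $\varphi\ge0$. Suppose that $\Delta(W(y),y,z)\le\varphi(z)$ whenever $z\le y$. We claim that the same holds for $z>y$.

Put $\tau=W(y)$. If $\tau\le z$, then $\Delta(\tau,y,z)\le\Delta(\tau,y,\tau)\le0$. If $\tau>z$, then
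$$\Delta(\tau,y,z)=\Delta(\tau,z,z)+\Delta(z,y,z)\le\Delta(W(z),z,z)\le\varphi(z),$$
because $\Delta(z,y,z)\le0$ and $\tau\le W(z)$. This proves the claim. Since $\Delta$ is affine in $z$, we may then replace $\varphi$ by $\operatorname{conv}\varphi$.

We now argue by backward induction. For $t=N$ and $z\le y$, the left side of (2) is at most $V_N(x,y)\le F_N(x,z)$.

For $t<N$, write $\mu=\mu_{N-t-1}$ and $\mu'=\mu_{N-t}$. Fix $z\le y$, and let $u$ attain $(T_tF_{t+1})(x,z)$. Put
$$c=c_t(x,u),\quad y'=\max\{y,c\},\quad z'=\max\{z,c\},\quad\tau=E_{x,u}W_{t+1}(X',y').$$
Lemma 1 gives $W_t(x,y)\le\tau$. Jensen's inequality and the induction hypothesis give $\Delta(\tau,y',z')\le\mu E_{x,u}F_{t+1}(X',z')$. Appendix A proves the scalar inequality
$$\Delta(\tau,y,z)\le\mu'(z'-z)+\frac{\mu'}{\mu}\Delta(\tau,y',z').\tag{3}$$
Together these yield $\Delta(W_t(x,y),y,z)\le\mu'(T_tF_{t+1})(x,z)$ for $z\le y$. The reduction completes the step. ∎

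**Theorem 1 (Worst-case underestimation).** Let Assumption 1 hold. Uniformly over $N\ge2$ and $\alpha\in(0,1]$,
$$\kappa_N^-(\alpha)=\ln N+\ln\ln N+O(1).$$
Moreover, $\kappa_N^-(\alpha)\le\mu_N+1$.

*Proof.* By Lemma 3, we need only consider $G=F$.

*Upper bound.* Since $\ln(\tau/y)\le(\tau-y)/y$, inequality (2) gives
$$(1-z/y)V_0(x,y)\le\mu_NF_0(x,z).$$
Taking $y=(\mu_N+1)z$, we obtain $V_0(x,y)\le(\mu_N+1)F_0(x,z)$. This extends to $z=0$ by continuity. Hence
$$J_0(x,\alpha)\le(\mu_N+1)\big(z+F_0(x,z)/\alpha\big)$$
for every $z\ge0$, and $\kappa_N^-(\alpha)\le\mu_N+1$.

The increment $\delta=\mu_{k+1}-\mu_k=\mu_k/(e^{\mu_k}-1)$ is at most $1/(e-1)$. Thus
$$\frac{e^{\mu_{k+1}}}{\mu_{k+1}}-\frac{e^{\mu_k}}{\mu_k}\le\frac{\delta e^\delta e^{\mu_k}}{\mu_k}=\frac{e^\delta}{1-e^{-\mu_k}}<3,\qquad\text{so}\qquad\frac{e^{\mu_N}}{\mu_N}\le3N+3.\tag{4}$$
As $\mu\le e^{\mu/2}$, this gives $\mu_N\le2\ln(3N+3)$. Substituting back gives $\mu_N\le\ln(3N+3)+\ln(2\ln(3N+3))$.

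*Lower bound.* Let $\beta_n\le1$ be the infimum of $F_0(x,0)/V_0(x,0)$ over systems with horizon $n$ and states with $V_0(x,0)>0$. Convexification acts like a fair bet on the running maximum, and our construction places a sequence of such bets.

Fix $m\ge1$, $n\ge m+2$, and $\varepsilon\in(0,1)$. For $0\le j\le m$, put
$$p_j:=\frac2{(j+1)(j+2)},\qquad y_j:=\frac{p_m}{p_j}.$$
Then $y_0<\dots<y_m=1$. The initial state $x_0$ incurs the cost $y_0$ and moves to $x_1$. For $1\le j\le m$, the state $x_j\in S_j$ has two controls.

- *Advance* incurs the cost $y_j$ and moves to $x_{j+1}$. The state $x_{m+1}$ is a sink.
- *Exit* incurs no cost. With probability $1-\varepsilon$, it moves to a sink. Otherwise, it enters a system with horizon $n-j-1$ whose ratio is at most $\beta_{n-j-1}+\varepsilon$. The costs of that system are scaled so that its optimal expected maximum is $(1-y_{j-1})/\varepsilon$.

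Always advancing gives a maximum of $1$. Exiting at $x_j$ gives an expected maximum of at least $(1-\varepsilon)y_{j-1}+1-y_{j-1}$. Therefore $V_0(x_0,0)\ge1-\varepsilon$.

Let $\phi_j:=F_j(x_j,y_{j-1})$, so that $\phi_{m+1}=0$ and $F_0(x_0,0)\le y_0+\phi_1$. Advancing gives $F_j(x_j,y_j)\le\phi_{j+1}$. Exiting gives $F_j(x_j,0)\le(1-y_{j-1})(\beta_{n-j-1}+\varepsilon)$. Since $F_j$ is convex and $y_{j-1}/y_j=p_j/p_{j-1}$,
$$p_{j-1}\phi_j\le p_j\phi_{j+1}+a_j(\beta_{n-j-1}+\varepsilon),\qquad a_j:=(p_{j-1}-p_j)(1-y_{j-1}).$$
Sum over $j$, use $p_0=1$, and let $\varepsilon\downarrow0$. We obtain
$$\beta_n\le y_0+\sum_{j=1}^ma_j\beta_{n-j-1}.\tag{5}$$
Appendix B deduces from (5) that $1/\beta_n\ge\ln n+\ln\ln n-O(1)$.

Finally, precede a system with horizon $N-1$ by a cost-free stage. This stage enters the system's initial state $x$ with probability $\alpha$ and enters a sink otherwise. At level $\alpha$, the true value is $\min_s(s+V_1(x,s))=V_1(x,0)$. In the same way, the value of $F$ is $F_1(x,0)$. Hence $\kappa_N^-(\alpha)\ge1/\beta_{N-1}$. ∎

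### B. Overestimation

A *weight* is a bounded, nondecreasing, left-continuous function $w$ on $[0,\infty)$ that vanishes near zero. For $v\in\mathcal V$, define
$$\langle v,w\rangle:=\int v\,dw=\int_0^\infty(-v'(y))\,w(y)\,dy,\qquad(Aw)(y):=\frac1y\int_0^yw(s)\,ds,$$
with $(Aw)(0):=0$. The two expressions for the pairing show that it is monotone in each argument. The average $Aw$ is again a weight.

**Lemma 5 (Averaging).** For $v\in\mathcal V$ and every weight $w$, we have $\langle v,Aw\rangle\le\langle\operatorname{conv}v,w\rangle$.

*Proof.* The function
$$g(s):=\int_0^\infty(1-s/y)^+(-v'(y))\,dy$$
is convex and is at most $v(s)$. Hence $g\le\operatorname{conv}v$. Since $\int(1-s/y)^+dw(s)=(Aw)(y)$, Fubini's theorem gives $\int g\,dw=\langle v,Aw\rangle$. ∎

**Theorem 2 (Worst-case overestimation).** Let Assumption 1 hold, and let $N\ge2$. Put
$$n:=N-1,\qquad\ell:=(n!)^{1/n},\qquad\lambda_n:=\big(e^{-\ell}+P_{n+1}(\ell)\big)^{-1}.$$
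Then
$$\tfrac12e^\ell\le\lambda_n\le\kappa_N^+\le300\,e^\ell,\qquad\text{so that}\qquad\kappa_N^+=\Theta\big(N^{1/(2e)}e^{N/e}\big).$$
If the supremum defining $\kappa_N^+$ is restricted to systems with zero stage costs, it equals $\lambda_n$. This value is approached by uncontrolled chains.

*Proof.* The arithmetic–geometric mean inequality gives $\ell\le(n+1)/2$. Hence $\ell^{n+i}/(n+i)!\le2^{-i}$ for $i\ge1$, and $\lambda_n\ge e^\ell/2$. Stirling's formula gives $\ell=n/e+\ln(2\pi n)/(2e)+o(1)$, which yields the stated order of growth.

*Lower bound: the system.* Fix integers $M\ge2$ and $Q\ge1$. Set
$$r_j:=\frac j{j+Q}\quad(0\le j\le M),\qquad h:=\frac1{M+Q}\le r_1.$$
Consider an uncontrolled chain with zero stage costs and $S_t=\{1,\dots,M\}$ for $t\le n$. For $t<n$, the state $X_{t+1}$ is uniform on $\{1,\dots,X_t\}$. From $X_n=j$, the terminal cost is $r_j$ with probability $h/r_j$ and is zero otherwise.

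Define
$$g_j(s):=h(1-s/r_j)^+,\qquad G_t(j,\cdot):=g_j\quad(0\le t\le n),\qquad G_N:=V_N.$$
We show that $G$ is locally consistent.

*Lower bound: the witnesses.* For $t=n$, the chain itself is a witness. For $t<n$, modify the chain from time $t+1$ onward. At state $j$, offer a choice between a sure terminal cost $r_j$ and a terminal cost $1$ with probability $h$ (and $0$ otherwise). Then
$$V'_{t+1}(j,s)=v_j(s):=\min\{(r_j-s)^+,\,h(1-s)^+\}.$$
This function is concave on $[0,r_j]$, and it agrees with $g_j$ at zero and on $[r_j,\infty)$. Thus $\operatorname{conv}v_j=g_j$.

At time $t$, the witness has $V'_t(i,\cdot)=i^{-1}\sum_{j=1}^iv_j$. For $k<j$,
$$r_j-r_k\ge r_{k+1}-r_k=\frac{1-r_k}{k+1+Q}\ge h(1-r_k).$$
So $v_j(r_k)$ equals $h(1-r_k)$ if $j>k$, and it equals zero otherwise. For $0\le k\le i$, it follows that
$$V'_t(i,r_k)=h(1-r_k)(1-k/i)=h(1-r_k/r_i)=g_i(r_k).$$
Every $v_j$ is concave between consecutive points $r_k$. Therefore $V'_t(i,\cdot)\ge g_i$, with equality at zero and on $[r_i,\infty)$. Hence $\operatorname{conv}V'_t(i,\cdot)=g_i$, as required.

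*Lower bound: the values.* Take $X_0=M$ and $\alpha=1/M=h/r_M$. Since $V_0(M,s)=E\,g_{X_n}(s)$,
$$J^G(M,\alpha)=r_M,\qquad J_0(M,\alpha)=\min_{s\ge0}\Big(s+r_M\,E\big(1-s/r_{X_n}\big)^+\Big).\tag{6}$$
As $Q\to\infty$, we have $r_j/r_M\to j/M$. Represent the chain as $X_{t+1}=\lceil\zeta_tX_t\rceil$, where the $\zeta_t$ are independent and uniform on $(0,1)$. As $M\to\infty$, we have $X_n/M\to\prod_t\zeta_t=e^{-\Gamma}$, where $\Gamma$ is a sum of $n$ independent standard exponential variables.

Choose $s=r_Me^{-\ell}$ in (6). By bounded convergence, the resulting upper bound on $J_0/J^G$ tends to
$$e^{-\ell}+E(1-e^{\Gamma-\ell})^+=e^{-\ell}+P_{n+1}(\ell)=1/\lambda_n.$$

*Upper bound: an inequality along the sequence.* Let $G$ be locally consistent with any system, and fix $\sigma>0$. Let $w_0$ be the indicator of $(\sigma,\infty)$. Choose weights $w_k\le Aw_{k-1}$ for $1\le k\le n$, and put $\theta_k:=\sup w_k$. All these weights vanish on $[0,\sigma]$. Define
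$$B_t(x):=\langle G_t(x,\cdot),w_{n-t}\rangle\quad(t\le n),\qquad B_N(x):=(c_N(x)-\sigma)^+.$$
Take a witness for stage $t$. Since $V'_{t+1}$ is nonincreasing in $s$, every control $u$ satisfies
$$G_t(x,s)\le(c_t(x,u)-s)^++E_{x,u}V'_{t+1}(X',s).$$
Pair both sides with $w_{n-t}$. For $t<n$, Lemma 5 gives $\langle V'_{t+1}(x',\cdot),w_{n-t}\rangle\le B_{t+1}(x')$. For $t=n$, the same relation holds with equality, because $V'_N$ is convex and hence equals $V_N$. Thus
$$B_t(x)\le\theta_{n-t}\,(c_t(x,u)-\sigma)^++E_{x,u}B_{t+1}(X').$$
Iterate this along any policy in the original system, and bound each cost by $Y_0$. This gives $B_0(x)\le H\,V_0(x,\sigma)$. Here $H=1+\sum_{k=0}^n\theta_k$ in general, and $H=1$ if the stage costs vanish.

Let $r:=J^G(x,\alpha)$, which we may assume is positive. By (1), $G_0(x,s)\ge\alpha(r-s)^+$. Therefore
$$\frac{V_0(x,\sigma)}\alpha\ge\frac rH\,(Aw_n)(r).\tag{7}$$
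For weights that vanish on $[0,\sigma]$, a change of variables gives
$$(Aw)(\sigma e^L)=\int_0^Le^{-(L-L')}\,w(\sigma e^{L'})\,dL'.\tag{8}$$
In particular, $(A^kw_0)(\sigma e^L)=P_k(L)$ for $L>0$.

*Upper bound: zero stage costs.* Take $w_k=A^kw_0$. For $\sigma=re^{-L}$ with $L\ge0$, inequality (7) yields
$$\sigma+V_0(x,\sigma)/\alpha\ge r\big(e^{-L}+P_{n+1}(L)\big).$$
The expression in parentheses has derivative $e^{-L}(L^n/n!-1)$. Its minimum is therefore attained at $\ell$ and equals $1/\lambda_n\le1$. The lower bound $r/\lambda_n$ is immediate for $\sigma>r$, and it extends to $\sigma=0$ by continuity. Hence $J_0(x,\alpha)\ge r/\lambda_n$.

*Upper bound: general costs.* Take $\sigma=re^{-\ell}$. Appendix C constructs weights with
$$H\le36,\qquad(Aw_n)(\sigma e^\ell)\ge e^{-\ell}/(3e).\tag{9}$$
By (7), $V_0(x,s)/\alpha\ge re^{-\ell}/300$ for every $s\le\sigma$. For $s>\sigma$, we have $s>re^{-\ell}$. Thus $J_0(x,\alpha)\ge re^{-\ell}/300$. ∎

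**Remark 2 (Scope).** The lower bounds concern methods that pass back only information about safe sets and that are justified stage by stage for all systems. In particular, the chain in Theorem 2 is uncontrolled, but its witnesses have controls. A method that also passes back $V_t$ is exact, by Lemma 1. The upper bound in Theorem 2 concerns locally consistent sequences, and we do not claim that an inner scheme attains it.

**Remark 3 (Inner bounds from outer bounds).** Lemma 3 and Theorem 1 give
$$\{x:J^F(x,\alpha)\le r/(\mu_N+1)\}\subseteq\mathcal S_{0,\alpha}^r\subseteq\{x:J^F(x,\alpha)\le r\}.$$
So propagating outer approximations and shrinking the threshold once, at the end, gives an inner approximation with logarithmic loss. Propagating inner approximations incurs exponential loss in the worst case. These facts are compatible because the first inclusion relies on Lemma 4, which is a statement about $V_t$ and not about safe sets alone.

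## V. Numerical Example

The chain in Theorem 2 also has a large additive error. All its costs, and those of its witnesses, lie in $[0,1]$.

For an integer $d\ge1$, the identity $\frac1i\sum_{j=1}^i\binom{j-1}d=\binom{i-1}d/(d+1)$ gives
$$E\binom{X_n-1}d=\binom{M-1}d(d+1)^{-n}.$$
Take $s=r_k$ in (6), where $d\le k\le M$. Markov's inequality yields
$$J_0(M,1/M)\le r_k+P(X_n>k)\le\frac k{k+Q}+\frac{\binom{M-1}d}{\binom kd(d+1)^n}.\tag{10}$$

The stormwater study in [1] uses the horizon $N=20$ and risk levels down to $\alpha=5\cdot10^{-5}$. We use the same two values, so $M=20000$. With $Q=400$, $k=6$, and $d=2$, equations (6) and (10) give
$$J_0(M,\alpha)<0.0148+0.0115<0.03,\qquad J^G(M,\alpha)=\tfrac{50}{51}>0.98.$$
The initial state belongs to $\mathcal S_{0,\alpha}^{0.03}$. By Remark 1, no inner scheme can certify that it belongs even to $\mathcal S_{0,\alpha}^{0.98}$. At this horizon, $\kappa_{20}^+>1300$ by Theorem 2, whereas $\kappa_{20}^-(\alpha)<7$ by (4).

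More generally, take $Q\ge2$, $M=Q^2$, and $k=d=1$. If $N\ge1+3\log_2Q$, then at level $\alpha=Q^{-2}$,
$$J_0(M,\alpha)\le2/Q,\qquad J^G(M,\alpha)\ge1-1/Q.$$
The uncertainty thus covers almost the whole cost range after logarithmically many stages.

## VI. Conclusions

The family of dynamic programs in [1] reduces to a single program, and the risk-averse safe sets record only the convex envelope of its value function. For finite systems with nonnegative costs, we have determined the worst-case error of the strongest valid recursion on those sets. It is logarithmic in the horizon in the optimistic direction and, over all risk levels, exponential in the conservative direction. Exact modular analysis should therefore pass back the expected-excess function $V_t$. We leave open the exact order of overestimation at a fixed risk level.

## VII. Appendix

### A. Proof of Inequality (3)

We have $0\le z\le y$, $\tau\ge y'$, and $\mu'=\mu/(1-e^{-\mu})>\mu$. If $c\le z$, then $(y',z')=(y,z)$, and (3) holds because $\Delta(\tau,y,z)\ge0$.

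Otherwise $z'=c$. With $\tau$, $y$, and $c$ fixed, the left side of (3) minus the right side is affine in $z\in[0,\min\{c,y\}]$. Its slope is $\mu'-\ln(\tau/y)$. We check the endpoint at which it is largest.

*Case 1: $\ln(\tau/y)\ge\mu'$.* Take $z=0$. We must show that
$$\tau-y\le\frac{\mu'}\mu\big(\mu c+\Delta(\tau,y',c)\big).\tag{11}$$
The function $b\mapsto\mu b+\Delta(\tau,b,b)$ on $(0,\tau]$ has derivative $\mu-\ln(\tau/b)$. Its minimum is $\tau(1-e^{-\mu})=\tau\mu/\mu'$. This proves (11) for $c\ge y$. For $c\in[0,y]$, the right side of (11) is affine in $c$, and the inequality holds at both endpoints.

*Case 2: $\ln(\tau/y)<\mu'$.* Take $z=\min\{c,y\}$. If $c\le y$, then $z=c$, which was treated above. If $c>y$, then $z=y$. The function $b\mapsto\mu'b+\Delta(\tau,b,b)$ is increasing on $[y,c]$, so
$$\Delta(\tau,y,y)\le\mu'(c-y)+\Delta(\tau,c,c).$$
Since $\Delta(\tau,c,c)\ge0$ and $\mu'>\mu$, inequality (3) follows. ∎

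### B. Analysis of Inequality (5)

For real $u\ge500$, define $\Lambda(u)\ge0$ by
$$u=\frac{1000\,e^{\Lambda(u)}}{\Lambda(u)+2}.$$
Then $0<\Lambda'(u)\le2/u$ and $\Lambda(u)=\ln u+\ln\ln u+O(1)$. We prove by induction that $\beta_n\le1/\Lambda(n)$ for all integers $n>500$.

Write $R=\Lambda(n)$. The claim is trivial if $R\le1$, so assume $R>1$. Then $n>900$. For $u\in[0.8n,n]$, we have $\Lambda(u)\ge R-2\ln1.25\ge R/2$. The induction hypothesis and the mean value theorem give
$$\beta_{n-i}\le\frac1R+\frac{10\,i}{nR^2}\qquad(1\le i\le n/5).\tag{12}$$

Choose $m:=\lceil e^{(R+3)/2}\rceil-3\ge1$. Since $e^{R/2}\ge(R+2)/2$,
$$m+1\le e^{(R+3)/2}\le\frac{200\,e^R}{R+2}=\frac n5.$$
Also, $y_0=p_m\ge2e^{-R-3}$.

Using $p_j/p_{j-1}=j/(j+2)$, we compute $\sum_{j=1}^ma_j=1-Ky_0$, where
$$K:=1+\sum_{j=1}^m\frac2{j+2}\ge2\ln(m+3)-2\ge R+1.$$
Moreover,
$$\sum_{j=1}^m(j+1)a_j\le\sum_{j\ge1}\frac4{j(j+2)}=3.$$
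Substituting (12) into (5) gives
$$\beta_n\le y_0+\frac{1-Ky_0}R+\frac{30}{nR^2}\le\frac1R-\frac{y_0}R+\frac{30}{nR^2}.$$
Finally, $y_0nR\ge2000\,e^{-3}R/(R+2)>30$. Hence $\beta_n\le1/R$. ∎

### C. Construction of the Weights in (9)

Let $b_k:=3(k+1)/4$. For $1\le k\le n$, define
$$w_k:=\min\{Aw_{k-1},\,P_k(b_k)\}.$$
If $Z$ is Poisson with mean $b_k$, then Markov's inequality for $(4/3)^Z$ gives
$$\theta_k\le P_k(b_k)\le e^{(k+1)/4}(3/4)^k.$$
This bound also holds for $k=0$. The geometric series sums to less than $35$, so $H\le36$.

Since $w_{k-1}\le A^{k-1}w_0$, we have $(Aw_{k-1})(\sigma e^L)\le P_k(L)$. Hence $w_k(\sigma e^L)=(Aw_{k-1})(\sigma e^L)$ whenever $0<L\le b_k$. Iterating (8) gives
$$(Aw_n)(\sigma e^\ell)\ge e^{-\ell}\operatorname{vol}\{0<L_0<\dots<L_n<\ell:\ L_k\le b_k\text{ for all }k\}.$$
The volume equals $\ell^{n+1}/(n+1)!$ times the probability that the order statistics $L_0<\dots<L_n$ of $n+1$ independent uniform points in $[0,\ell]$ satisfy the constraints.

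The spacings of these points are exchangeable and have mean $\ell/(n+2)\le1/2$. Their averages $L_k/(k+1)$ therefore form a nonnegative reverse martingale. By Doob's maximal inequality,
$$P\Big(\max_k\frac{L_k}{k+1}>\frac34\Big)\le\frac23.$$
Thus the constraints hold with probability at least $1/3$.

Finally, $(n+1)^n/n!=\prod_{k=1}^n(1+1/k)^k\le e^n$. Therefore $\ell^{n+1}/(n+1)!=\ell/(n+1)\ge1/e$, which proves (9). ∎
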